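# Limits of Local Adaptive Gradient Methods via Parameter Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The FedDA framework of Li, Huang and Huang brings adaptive gradients into federated learning by holding the adaptive matrix fixed within each round. Its stated communication complexity is $\tilde O(\epsilon^{-1})$. We ask how much the matrix must change within a round before local steps can beat this order. We use the standard setting in which adaptivity provably helps: unknown coordinate-wise smoothness constants of sum $L$, initial gap $\Delta$, and the target $\|\nabla f(x)\|_1^2\le\epsilon$.

In dimension $d$, the answer is $\Theta(d/\log d)$ adjustable parameters, up to factors independent of $d$. Below this threshold, every randomized method needs $\Omega(L\Delta/\epsilon)$ rounds, as many as a method without local steps. This holds with identical clients and exact gradients, even if the server chooses arbitrary full matrices and the parameters are retuned at every step. It covers FedDA and its extensions by block-wise, factored or quasi-Newton local updates. Above the threshold, $I$ local steps reduce the number of rounds to $O(1+L\Delta/(I\epsilon))$. The proof combines a new hard function with a bound on the sign patterns of polynomials.

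## 1 Introduction

In federated learning (FL), clients take several gradient steps between two synchronizations in order to save communication. Adaptive gradient methods multiply each gradient by a matrix learned from earlier gradients. The two ideas conflict, since clients that adapt on their own soon use different matrices. FedDA [14] resolves the conflict by letting only the server update the matrix. Clients then share one dual space, and their dual states can be averaged. The variant FedDA-MVR is stated to need $\tilde O(\epsilon^{-1})$ rounds.

That guarantee is Euclidean, and non-adaptive methods already attain it. The provable advantage of adaptivity appears when each coordinate has its own unknown smoothness constant and the gradient is measured in the $\ell_1$ norm [10, 23]. Sign descent then needs $O(L\Delta/\epsilon)$ steps in every dimension, while gradient descent can lose a factor of $d$. A natural improvement of FedDA would keep this advantage and also save rounds through local steps, at least when the clients are similar.

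There are many ways to attempt this. The server could compute a better matrix. Clients could use line searches or quasi-Newton corrections. They could also adjust part of the matrix, such as one learning rate per layer, or one factor per row and column of a weight matrix.

We prove that all these attempts fail in high dimension. The deciding quantity is the number $q$ of matrix parameters that can be adjusted inside a round (Table 1).

**Table 1.** Rounds needed for $\|\nabla f(x)\|_1^2\le\epsilon$ with identical clients and exact gradients. The query budget per round and $L\Delta/\epsilon$ are fixed, and $d$ is large.

| Method | $q$ | Rounds | Source |
|---|---|---|---|
| Sign descent, no local steps | $0$ | $O(L\Delta/\epsilon)$ | [2, 3] |
| FedDA, with any rule for the matrix | $0$ | $\Omega(L\Delta/\epsilon)$ | Theorem 1 |
| Local Adafactor on a square matrix | $2\sqrt d$ | $\Omega(L\Delta/\epsilon)$ | Theorem 1 |
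| Any instance of Algorithm 1 | $o(d/\log d)$ | $\Omega(L\Delta/\epsilon)$ | Theorem 1 |
| Algorithm 2, with $I$ local steps | $\lceil 2d/\log_2d\rceil$ | $O(1+L\Delta/(I\epsilon))$ | Theorem 2 |

Our **contributions** are the following.

(i) We prove a tight $\Omega(L\Delta/\epsilon)$ round lower bound for all randomized methods with $q=o(d/\log d)$. It needs neither heterogeneity nor noise.

(ii) We show that the order $d/\log d$ is exact. With that many parameters, local steps give the full saving.

(iii) On a single machine, we show that no preconditioner family with $o(d/\log d)$ parameters has dimension-free gradient complexity, however its parameters are chosen.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The identity matrix is $I_d$, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants that may change between statements. Throughout, $d\ge3$.

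## 2 Related Works

**Adaptive Methods and Lower Bounds in Federated Learning.** FedAdam [18] adapts only at the server. MIME [11], Local-AMSGrad [6] and FedDA [14] use an adaptive matrix locally but keep it fixed during a round. Cheng and Glasgow [7] proved a benefit from local steps for Local Adam, which updates and clips every coordinate. Lee et al. [13] studied compressed and delayed local preconditioners. Patel et al. [17] proved round lower bounds for non-convex problems. Their $\Omega(\epsilon^{-1})$ term that is independent of the number of local steps comes from heterogeneity, and it vanishes for identical clients.

**Adaptive Gradients on a Single Machine.** The closest earlier work is by Jiang, Maladkar and Mokhtari [10]. They proved an $\ell_1$ guarantee for AdaGrad under coordinate-wise smoothness, and showed that constant-step SGD can be slower by a factor of $d$. Tao, Yu and Zhang [21] gave a related separation between SignSGD and SGD. Xie et al. [23] extended the upper bounds to general structured preconditioners. Crawshaw and Liu [8] proved lower bounds for several AdaGrad variants under relaxed smoothness.

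These separations concern specific update rules. Ours has a smaller exponent of $d$, but it covers every rule whose matrices have few parameters. It also survives $cL\Delta/\epsilon$ unrestricted changes of the matrix family.

**Lower Bound Techniques.** We use the chain function, the soft projection and the hiding of random directions from Carmon et al. [5], with constants from Arjevani et al. [4]. The telescoping differences in our construction are modeled on Nesterov's tridiagonal function [16]. Sign pattern counting goes back to Warren [22]. The new ingredients are sparse spikes that mask each direction of the chain, and a proof that few parameters cannot remove them (Lemma 2).

## 3 Preliminaries

We consider the unconstrained FL problem with $K$ clients,
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1K\sum_{k=1}^K f^{(k)}(x).$$
A query to client $k$ at $x$ returns $f^{(k)}(x)$ and $\nabla f^{(k)}(x)$ exactly. We call $x$ **$\epsilon$-stationary** if $\|\nabla f(x)\|_1^2\le\epsilon$. By Cauchy–Schwarz,
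$$\|g\|_1^2\le \operatorname{tr}(H)\,g^\top H^{-1}g\qquad\text{for every diagonal }H\succ0. \tag{1}$$
A lower bound for this criterion therefore applies to every trace-normalized diagonal metric as well.

In round $\tau$ of FedDA, the server sends a point $x_\tau$, a gradient estimate $\nu_\tau$ and a matrix $H_\tau$. Without constraints, each local iterate is
$$x=x_\tau+\lambda H_\tau^{-1}z. \tag{2}$$
For both gradient estimators in [14], the dual state $z$ is a linear combination of $\nu_\tau$ and the gradients seen in that round.

## 4 Local Adaptive Gradients with Few Parameters

We enlarge (2) by letting the matrix move inside a family.

**Definition 1.** A set of $d\times d$ matrices has **$q$ parameters** if it is covered by the images of at most $d^q$ polynomial maps $\mathbb R^q\to\mathbb R^{d\times d}$, each of degree at most $d$.

A member is thus specified by $q$ real numbers and $q\log_2d$ bits. The case $q=0$ is a single matrix. We do not require symmetry, positivity or bounded entries.

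> **Algorithm 1: A general $(q,N)$-method**
>
> **For** each round:
>
> 1. The server chooses vectors $y_1,\dots,y_N$ and a matrix family $\mathcal M$ with $q$ parameters.
> 2. **For** $t=1,\dots,N$:
>    - Choose $M_t\in\mathcal M$ and $v_t,z_t\in\operatorname{span}\{y_1,\dots,y_N,x_1,\dots,x_{t-1},g_1,\dots,g_{t-1}\}$.
>    - Query a client at $x_t=v_t+M_tz_t$, and call the returned gradient $g_t$.
>
> **Output** any point of $\mathbb R^d$.

Every choice may be a randomized function of all earlier answers and of the problem constants. The budget $N$ counts the queries of all clients in a round. Clients may even see one another's answers, which only strengthens the lower bound.

**Remark 1.** FedDA with $I$ local steps is a $(0,2KI)$-method, whatever rule produces $H_\tau$. The value $q=0$ also allows momentum, variance reduction, clipping by norm, line search, and L-BFGS started from $H_\tau^{-1}$ in each round.

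**Remark 2.** The following matrices can be updated at every local step.

- One learning rate for each of $B$ blocks needs $q=B$.
- On an $n_1\times n_2$ weight matrix, Adafactor [20] uses learning rates $\theta_i\theta'_j$, so $q=n_1+n_2$.
- SM3-I [1] uses $\max(\theta_i,\theta_j')$. This is linear once the order of the parameters is fixed, so the same $q$ suffices.
- Rescaling any $q$ coordinates of the method's choice needs $q$ parameters.

Multiplying such a family by a full matrix from the server does not change $q$.

For the matching upper bound, we use sign descent with rounded learning rates and the usual gradient correction, as in [11].

> **Algorithm 2: Rounded local adaptation**
>
> Set $\bar x=0$ and **repeat**:
>
> 1. In one round, collect all gradients at $\bar x$ and set $y=\nabla f(\bar x)-\nabla f^{(1)}(\bar x)$.
> 2. In a second round, client 1 starts at $x=\bar x$ and repeats $I$ times:
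>    - Set $\nu=\nabla f^{(1)}(x)+y$. If $\|\nu\|_1\le\frac34\sqrt\epsilon$, **output** $x$.
>    - Let $H$ be diagonal with $H_{jj}=1+\lfloor d|\nu_j|/\|\nu\|_1\rfloor$.
>    - Set $x\leftarrow x-\frac{\eta d}{\|\nu\|_1}H^{-1}\nu$.
> 3. Set $\bar x=x$.

## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 1 (Coordinate-wise Smoothness).** The function $f$ is $C^2$, and $-\Lambda\preceq\nabla^2f(x)\preceq\Lambda$ for all $x$. Here $\Lambda\succ0$ is a diagonal matrix, unknown to the method, with $\operatorname{tr}\Lambda\le L$.

**Assumption 2 (Bounded Gap).** We have $f(0)-\inf f\le\Delta$.

**Assumption 3 (Client Similarity).** For all $k,x,x'$,
$$\|\nabla(f^{(k)}-f)(x)-\nabla(f^{(k)}-f)(x')\|_1\le\delta\|x-x'\|_\infty.$$

Assumption 1 implies Euclidean $L$-smoothness. In our hard instances all clients hold the same function, so $\delta=0$. They also satisfy the assumptions of [14] on the objective, with zero noise and zero heterogeneity.

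### 5.2 Round Complexity

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $R,N\ge1$ and $q\ge0$ be integers such that*
$$R\le\frac{L\Delta}{10^5\epsilon},\qquad \frac d{\log d}\ge C R^4N^4(q+RN). \tag{3}$$
*Then there is a random function $f$, always satisfying Assumptions 1 and 2, for which the following holds when all clients hold $f$. For every randomized $(q,N)$-method with fewer than $R$ rounds, with probability at least $9/10$, neither its output nor any of its queries is $\epsilon$-stationary.*

The hard function forces the method to move along $R$ dense directions in order. Each direction appears in the gradient together with sparse spikes, which are small in $\ell_1$ and dominant in $\ell_2$. A sign step flattens the spikes. A matrix family chosen before they appear has too few parameters to remove them, so the method must wait for the next round.

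**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) A $(0,K)$-method finds an $\epsilon$-stationary point in at most $1+2L\Delta/\epsilon$ rounds.*

*(b) Algorithm 2 is a $(\lceil2d/\log_2d\rceil,\max\{K,I,2\})$-method. Under Assumption 3, with $\eta=\sqrt\epsilon/(4L+8\delta I)$, it outputs an $\epsilon$-stationary point in at most $2+64(L/I+2\delta)\Delta/\epsilon$ rounds.*

Part (a) is the known guarantee for sign descent. The two theorems together locate the threshold.

**Corollary 1.** *Fix $\mathcal T=L\Delta/\epsilon\ge10^5$ and $N\ge2$, and let the clients be identical. Let $E^*$ be the least number of rounds in which some $(q,N)$-method outputs an $\epsilon$-stationary point with probability at least $1/2$ on every instance. For all sufficiently large $d$,*
$$E^*=\begin{cases}\Theta(\mathcal T)&\text{if }q\le c(\mathcal TN)^{-4}\,d/\log d,\\ \Theta(1+\mathcal T/N)&\text{if }q\ge2d/\log_2d.\end{cases}$$

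**Corollary 2.** *Let $L\Delta/\epsilon=2\cdot10^5$. A one-round $(q,N)$-method that succeeds with probability at least $1/2$ on every instance must have*
$$N\ge c\min\left\{\left(\frac d{(q+1)\log d}\right)^{1/4},\ \left(\frac d{\log d}\right)^{1/5}\right\}.$$

For example, every method with Adafactor or SM3-I learning rates on a square matrix needs $\tilde\Omega(d^{1/8})$ gradients, where sign descent needs $O(1)$.

**Remark 3.** Every instance has an excellent fixed matrix. By (1), the step $x-\Lambda^{-1}\nabla f(x)$ decreases $f$ by at least $\|\nabla f(x)\|_1^2/(2L)$. With identical clients and $H_\tau=\Lambda$, FedDA would therefore get the full saving from local steps. The obstacle is that the server cannot learn a useful matrix in time.

## 6 Conclusion

Under unknown coordinate-wise smoothness, the order $\epsilon^{-1}$ is the limit for the round complexity of FedDA in high dimension, even with identical clients and exact gradients. Passing it requires adjusting on the order of $d/\log d$ parameters inside a round, and that many suffice.

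The threshold is sharp in $d$, but we do not claim that the powers of $R$ and $N$ in (3) are optimal. The theorem concerns unconstrained problems and the $\ell_1$ criterion. It is not a lower bound for the Euclidean criterion of [14], where local gradient descent already saves rounds for identical noiseless clients.

## A Proof of Theorems

### A.1 Preliminary Propositions

Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-v^2/2}dv$. For $u\in\mathbb R^R$, put
$$G(u)=12R-\Phi(u_1)+\sum_{i=2}^R\big[\Psi(-u_{i-1})\Phi(-u_i)-\Psi(u_{i-1})\Phi(u_i)\big].$$
Since $0\le\Psi\le e$ and $0\le\Phi\le\sqrt{2\pi e}$, we have $0\le G\le24R$. The $i$-th summand vanishes when $|u_{i-1}|\le1/2$.

**Proposition 1** ([5, Lemma 2], [4, Lemma 2]). *The function $G$ is smooth, with $\|\nabla G\|_\infty\le23$ and $\|\nabla^2G\|\le152$. If $|u_R|<1$, then some index $i$ has $|u_i|<1$ and $|\partial_iG(u)|>1$.*

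**Proposition 2** ([19, Theorem 2.1 and Corollary 2.4]). *Let $\xi$ have independent uniform $\pm1$ entries. For every matrix $A\ne0$, vector $z$ and $t>0$,*
$$\mathbb P(\|A\xi\|>\|A\|_F+t)\le2e^{-ct^2/\|A\|^2},\qquad \mathbb P(\|A\xi-z\|<\tfrac12\|A\|_F)\le2e^{-c\|A\|_F^2/\|A\|^2}.$$

**Proposition 3** ([22, 12]; see [15, Theorem 6.2.1]). *A list of $\ell$ real polynomials of degree at most $D\ge1$ in $n\ge2$ variables takes at most $(50D\ell)^n$ sign patterns in $\{-,0,+\}^\ell$.*

We also use the Chernoff and Hoeffding inequalities [9].

### A.2 Few Parameters Cannot Remove the Spikes

Fix $m\le d$, and partition $[d]$ into $m$ blocks with sizes between $d/(2m)$ and $2d/m$. We use two kinds of random unit vectors.

- A **flat vector** has independent uniform entries $\pm d^{-1/2}$.
- A **spike** has one nonzero entry in each block, equal to $\pm m^{-1/2}$. Its positions and signs are uniform and independent.

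For a flat vector $s$, a spike $b_1$ and a fixed $w$,
$$\mathbb E\langle s,w\rangle^2=\|w\|^2/d,\qquad \mathbb E\langle b_1,w\rangle^2\le2\|w\|^2/d. \tag{4}$$

In this subsection, $s$ is flat and $b=(b_1,\dots,b_N)\in\mathbb R^{dN}$ stacks $N$ spikes. All these vectors are independent. Fix $0<\alpha\le1$ and put $\varrho=\alpha^2/10^5$.

**Lemma 1.** *Fix $Q\in\mathbb R^{d\times dN}$ and $y\in\mathbb R^d$. With probability at least $1-4e^{-c\alpha^2m}$, there is no $a$ with $\|a-b\|\le2\varrho$ such that $x=Qa+y$ satisfies $\|x\|\le2$ and $\langle s,x\rangle\ge\alpha/2$.*

*Proof.* Let $U\Sigma V^\top$ be the part of the singular value decomposition of $Q$ with singular values above $1000/\alpha$. Let $n_+$ be its rank.

*Case 1: $n_+\ge(\alpha/32)^2d$.* Suppose that such an $a$ exists. Since $V^\top a+\Sigma^{-1}U^\top y=\Sigma^{-1}U^\top x$,
$$\|V^\top b+\Sigma^{-1}U^\top y\|\le\alpha/500+2\varrho<\alpha/128. \tag{5}$$
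Given the support of $b$, we have $V^\top b=A\xi$, where $\xi$ holds the signs and $\sqrt m\,A$ consists of the corresponding columns of $V^\top$. Hence $\|A\|\le m^{-1/2}$.

The quantity $m\|A\|_F^2$ is a sum of $Nm$ independent variables in $[0,1]$. Each column is selected with probability at least $m/(2d)$, so the sum has mean at least $mn_+/(2d)$. By the Chernoff bound, $\|A\|_F\ge\alpha/64$ except with probability $e^{-c\alpha^2m}$. For such a support, Proposition 2 bounds the probability of (5) by $2e^{-c\alpha^2m}$.

*Case 2: $n_+<(\alpha/32)^2d$.* Put $P=UU^\top$ and $z=(I_d-P)(Qb+y)$. The vector $z$ is independent of $s$. If such an $a$ exists, then
$$\|(I_d-P)x-z\|\le2\varrho\cdot1000/\alpha=\alpha/50.$$
Therefore $\|z\|\le3$ and
$$\alpha/2\le\langle s,x\rangle\le2\|Ps\|+\alpha/50+\langle s,z\rangle.$$
By Proposition 2, $\|Ps\|\le\alpha/16$ except with probability $2e^{-c\alpha^2d}$. When this holds, we must have $\langle s,z\rangle>\alpha/4$. For each fixed $z$ of norm at most 3, Hoeffding's inequality bounds the probability of that event by $e^{-\alpha^2d/288}$. Since $d\ge m$, the claim follows. ∎

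We now make the statement uniform over a polynomial family. The matrices may be unbounded, so we discretize the orthogonal projectors onto their graphs.

**Lemma 2.** *Let $N\le d$, $\alpha\ge1/d$ and $\kappa\ge1$. Fix a polynomial map $\theta\mapsto(Q(\theta),y(\theta))$ on $\mathbb R^\kappa$ of degree at most $d^3$. With probability at least $1-d^{C\kappa}e^{-c\alpha^2m}$, every vector*
$$x=Q(\theta)a+y(\theta),\qquad \theta\in\mathbb R^\kappa,\quad\|a-b\|\le\varrho,$$
*satisfies $|\langle s,x\rangle|\le\alpha\|x\|$.*

*Proof.* Add one parameter that multiplies both $Q$ and $y$. In the enlarged family, any violation can be rescaled so that $\|x\|=1$ and $\langle s,x\rangle>\alpha$.

Put $n=dN+1+d$ and
$$B_\theta=\begin{pmatrix}I_{dN}&0\\0&1\\Q(\theta)&y(\theta)\end{pmatrix},\qquad \Pi_\theta=B_\theta(B_\theta^\top B_\theta)^{-1}B_\theta^\top.$$
The entries of the projector $\Pi_\theta$ lie in $[-1,1]$. By Cramer's rule they equal $P_{ij}(\theta)/P_0(\theta)$, where $P_0=\det(B_\theta^\top B_\theta)\ge1$. All these polynomials have degree at most $2n(d^3+1)$.

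Let $J=\lceil24Nn/\varrho\rceil$, and consider the polynomials $JP_{ij}-lP_0$ for $i,j\in[n]$ and integers $|l|\le J$. Their number and degrees are at most $d^C$. By Proposition 3, they take at most $d^{C\kappa}$ sign patterns. Choose one representative parameter for each pattern. If $\theta'$ represents $\theta$, the entries of the two projectors differ by at most $1/J$. Thus
$$\|\Pi_\theta-\Pi_{\theta'}\|\le\varrho/(24N).$$

Suppose that $(\theta,a)$ gives a rescaled violation $x$. The vector $z=(a,1,x)$ satisfies $\Pi_\theta z=z$ and $\|z\|\le3\sqrt N$. Put $z'=\Pi_{\theta'}z$, and let $\lambda$ be its coordinate number $dN+1$. Then
$$|\lambda-1|\le\|z'-z\|\le\varrho/(8\sqrt N),$$
and consequently
$$\|z'/\lambda-z\|\le2\big(\|z'-z\|+|1-\lambda|\,\|z\|\big)\le\varrho.$$
Write $z'/\lambda=(a',1,x')$. This vector lies in the range of $B_{\theta'}$, so $x'=Q(\theta')a'+y(\theta')$. Moreover $\|a'-b\|\le2\varrho$, $\|x'\|\le2$ and $\langle s,x'\rangle\ge\alpha/2$. Lemma 1 and a union bound over the representatives complete the proof. ∎

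### A.3 The Hard Function

For a large universal constant $C_0$, set
$$\gamma=\frac1{1000\sqrt R},\qquad \alpha=\frac\gamma4,\qquad \kappa=N(q+8RN),$$
$$m=\lceil C_0R\kappa\log d\rceil,\qquad \omega=\sqrt{\frac d{Rm}},\qquad \mu=\frac\omega{10N}.$$
Once $C_0$ is fixed, a large enough $C$ in (3) makes $d/(R^3N^3m)$ exceed any desired constant. In particular, with $\varrho=\alpha^2/10^5$,
$$m\ge C_0R^2N^2,\qquad d\ge Rm,\qquad \alpha\ge1/d,\qquad \sqrt N/\mu\le\varrho. \tag{6}$$

Fix a smooth odd function $\chi$ that equals the identity on $[-1,1]$, is constant on $[2,\infty)$, and has $0\le\chi'\le1$ and $|\chi''|\le2$. Then $|\chi(t)|\le2$ and $|t\chi'(t)|\le2$.

Draw independent flat vectors $s_r$ and spikes $b_{r,j}$ for $r\in[R]$ and $j\in[N]$. Put $b_{r,N+1}=0$, and define
$$\ell_{r,j}(w)=\omega\langle b_{r,j}-b_{r,j+1},w\rangle,\qquad u_r(w)=\langle s_r,w\rangle+\frac1{10N}\sum_{j=1}^N\chi(\ell_{r,j}(w)).$$
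These functions satisfy
$$|u_r(w)-\langle s_r,w\rangle|\le\tfrac15,\qquad \nabla u_r(w)=s_r+\mu\sum_{j=1}^N\chi'(\ell_{r,j}(w))(b_{r,j}-b_{r,j+1}). \tag{7}$$
Finally, let
$$p(x)=\sqrt{1+\gamma^2\|x\|^2},\qquad w(x)=\frac x{p(x)},\qquad \phi(w)=G(u(w)),\qquad F(x)=p(x)\,\phi(w(x)).$$
We always have $\|w(x)\|<1/\gamma$. The outer factor $p$ keeps the gradient from decaying far from the origin.

Let $\mathcal A$ be the event that, for every $i\in[R]$,
$$Z_i:=\sum_{r\ne i}|\langle s_r,s_i\rangle|+2\mu\sum_{r,j}|\langle b_{r,j},s_i\rangle|\le\frac1{100}.$$
By (4) and (6), $(\mathbb EZ_i^2)^{1/2}\le(R+2\mu RN)/\sqrt d\le2\sqrt{R/m}$. Markov's inequality and a union bound give
$$\mathbb P(\mathcal A^c)\le4\cdot10^4R^2/m\le4\cdot10^4/C_0. \tag{8}$$

**Lemma 3.** *On $\mathcal A$, the following hold.*

1. *$F\ge0$ and $F(0)\le24R$.*
2. *There is a diagonal $\Lambda\succ0$ with $\operatorname{tr}\Lambda=800d$ and $-\Lambda\preceq\nabla^2F\preceq\Lambda$.*
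3. *If $|u_R(w(x))|<1$, then $\|\nabla F(x)\|_1>\sqrt d/2$.*

*Proof.* The first claim follows from $0\le G\le24R$.

Write $w=w(x)$ and $\beta=\phi(w)-\langle\nabla\phi(w),w\rangle$. For a direction $h$, put $\tilde h=h-\gamma^2\langle w,h\rangle w$, so that $\|\tilde h\|\le\|h\|$. We have $\nabla p=\gamma^2w$, and the derivative of $w$ along $h$ is $\tilde h/p$. Hence
$$\nabla F=\nabla\phi(w)+\gamma^2\beta w,\qquad h^\top\nabla^2F\,h=\frac{\tilde h^\top\nabla^2\phi(w)\tilde h+\gamma^2\beta\langle\tilde h,h\rangle}{p}. \tag{9}$$
On $\mathcal A$, Gershgorin's theorem for the Gram matrix of the $s_r$ gives $\sum_r\langle s_r,h\rangle^2\le1.01\|h\|^2$ for every $h$. Using $|t\chi'(t)|\le2$, we get
$$|\beta|\le24R+23\sum_r\big(|\langle s_r,w\rangle|+\tfrac15\big)\le29R+24\sqrt R/\gamma.$$
Thus $\gamma^2|\beta|\le0.03$.

For the second claim, let $D_{r,j}$ be the diagonal projector onto the support of $b_{r,j}$. Define
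$$S=\frac{\omega^2}N\sum_{r\in[R],\,j\in[N]}D_{r,j},\qquad e_r=\frac1N\sum_{j:\,|\ell_{r,j}(w)|\le2}\ell_{r,j}(\tilde h)^2.$$
Then $\operatorname{tr}S=\omega^2Rm=d$. Each index in the sum for $e_r$ satisfies $|\ell_{r,j}(\tilde h)|\le|\ell_{r,j}(h)|+2\gamma\|h\|$. Also $\sum_j\ell_{r,j}(h)^2\le4\omega^2\sum_jh^\top D_{r,j}h$. Therefore
$$\sum_re_r\le8h^\top Sh+8R\gamma^2\|h\|^2.$$
Since $\chi'$ and $\chi''$ vanish outside $[-2,2]$,
$$\langle\nabla u_r,\tilde h\rangle^2\le2\langle s_r,\tilde h\rangle^2+\frac{e_r}{50},\qquad |\tilde h^\top\nabla^2u_r\,\tilde h|\le\frac{e_r}5.$$
The chain rule, Proposition 1 and (9) now give
$$|h^\top\nabla^2F\,h|\le152\Big(2.02\|h\|^2+\frac1{50}\sum_re_r\Big)+\frac{23}5\sum_re_r+0.03\|h\|^2\le400\,h^\top(I_d+S)h.$$
Take $\Lambda=400(I_d+S)$.

For the third claim, take the index $i$ from Proposition 1. By (7), $|\langle s_i,w\rangle|\le1.2$ and $|\langle\nabla\phi,s_i\rangle-\partial_iG|\le23Z_i$. So (9) yields
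$$|\langle\nabla F,s_i\rangle|>1-0.23-0.03\cdot1.2>\tfrac12.$$
Since $\|s_i\|_\infty=d^{-1/2}$, the claim follows. ∎

### A.4 Information Revealed by a Query

For $r\in[R]$ and $t\in[N]$, define $F_{r,t}$ in the same way as $F$, with two changes. Replace $u_i$ by $0$ for $i>r$, and replace $u_r$ by
$$u_{r,t}(w)=\langle s_r+\mu b_{r,t},w\rangle+\frac1{10N}\sum_{j<t}\chi(\ell_{r,j}(w)).$$
Let $\mathcal D_r=\{s_i,b_{i,j}:i<r,\ j\in[N]\}$. The function $F_{r,t}$ depends only on $\mathcal D_r$, $s_r$ and $b_{r,1},\dots,b_{r,t}$.

**Lemma 4.** *Put $a_{r,j}=b_{r,j}+s_r/\mu$. For every $x$,*
$$\nabla F_{r,t}(x)\in\operatorname{span}\big(\{x\}\cup\mathcal D_r\cup\{a_{r,1},\dots,a_{r,N}\}\big). \tag{10}$$
*Moreover, $F=F_{r,t}$ in a neighborhood of $x$ whenever $w=w(x)$ satisfies*
$$|\langle s_i,w\rangle|\le\tfrac14\quad(r\le i\le R),\qquad |\langle b_{r,j},w\rangle|<\tfrac1{2\omega}\quad(t\le j\le N). \tag{11}$$

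*Proof.* We have
$$\nabla u_{r,t}=\mu a_{r,t}+\mu\sum_{j<t}\chi'(\ell_{r,j})(a_{r,j}-a_{r,j+1}).$$
The gradient formula in (9), applied to $F_{r,t}$, then gives (10).

Now assume (11). By (7), $|u_i|<1/2$ near $w$ for all $i\ge r$. So the summands of $G$ with index above $r$ vanish, both before and after the replacement. Also $|\ell_{r,j}|<1$ near $w$ for $j\ge t$. There $\chi$ is the identity, and these terms of $u_r$ telescope to $\mu\langle b_{r,t},w\rangle$. Thus $u_r=u_{r,t}$ near $w$. ∎

### A.5 Proof of the Main Theorem

*Proof of Theorem 1.* We first work with $F$. Fix the random seed of the method. Regard its output as a query in one more round, which is allowed because the server can announce any vector. Pad the run to exactly $R$ rounds of $N$ queries. If the method is undefined on some sequence of answers, let it query $0$ there.

Consider the **idealized run**, in which query $t$ of round $r$ is answered using $F_{r,t}$. Call this query $x_{r,t}$, and put $w_{r,t}=w(x_{r,t})$. The server's choices at the start of round $r$ depend only on $\mathcal D_r$. The query $x_{r,t}$ depends only on $\mathcal D_r$, $s_r$ and $b_{r,1},\dots,b_{r,t-1}$. We show that, with high probability, all these queries satisfy (11).

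*Future flat vectors.* For $i>r$, the vector $s_i$ is independent of $w_{r,t}$. By (4),
$$\mathbb P(|\langle s_i,w_{r,t}\rangle|>1/4)\le16/(\gamma^2d).$$
The sum over $r,t,i$ is at most $1.6\cdot10^7R^3N/d\le1.6\cdot10^7/C_0$.

*Future spikes.* For $j\ge t$, the spike $b_{r,j}$ is independent of $w_{r,t}$. By (4),
$$\mathbb P\big(|\langle b_{r,j},w_{r,t}\rangle|\ge1/(2\omega)\big)\le8\omega^2/(\gamma^2d)=8\cdot10^6/m.$$
The sum over $r,t,j$ is at most $8\cdot10^6/C_0$.

*The current flat vector.* Condition on $\mathcal D_r$. This fixes the announced vectors and the polynomial maps that cover $\mathcal M$. Choose one of these maps for each query in the round. There are at most $d^{qN}$ such choices.

For each query, treat the following numbers as free variables:

- the $q$ arguments of the map that gives $M_t$;
- the at most $6N$ coefficients that give $v_t$ and $z_t$;
- the at most $R(N+1)$ coefficients that express $g_t$ in (10).

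Together they form a vector $\theta$ with at most $\kappa$ entries. Put $a=(a_{r,1},\dots,a_{r,N})$. Substituting (10) into $x_t=v_t+M_tz_t$ and inducting on $t$ shows that
$$x_{r,t}=Q_t(\theta)a+\bar y_t(\theta).$$
Here $Q_t$ and $\bar y_t$ are polynomial maps of degree at most $N(d+2)\le d^3$. The maps themselves do not depend on $s_r$ or on $b=(b_{r,1},\dots,b_{r,N})$. The realized value of $\theta$ may depend on them, but Lemma 2 is uniform in $\theta$.

By (6), $\|a-b\|=\sqrt N/\mu\le\varrho$. Apply Lemma 2, with a union bound over $r$, $t$ and the choices of maps. Except with probability
$$RN\,d^{qN+C\kappa}e^{-c\alpha^2m},$$
every query satisfies $|\langle s_r,w_{r,t}\rangle|\le\alpha\|w_{r,t}\|<1/4$. The constants in this bound are those of Lemma 2. Since $\alpha^2m\ge C_0\kappa\log d/(1.6\cdot10^7)$, the bound is below $1/20$ for large $C_0$.

*Conclusion.* Combine these estimates with (8), and take $C_0$ large. With probability at least $9/10$, the event $\mathcal A$ holds and every idealized query satisfies (11). By Lemma 4 and induction, the true run on $F$ then equals the idealized run. By (7) and (11), every query has $|u_R|<1$. Lemma 3 gives $\|\nabla F\|_1>\sqrt d/2$ at every query. The probability remains at least $9/10$ after averaging over the seed and conditioning on $\mathcal A$.

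Finally, draw $F$ conditioned on $\mathcal A$, and set
$$f(x)=AF(Bx),\qquad A=\frac{3200\epsilon}L,\qquad B^2=\frac L{800dA}.$$
This rescaling preserves the form of Algorithm 1. The diagonal Hessian bound of $f$ has trace $800dAB^2=L$, and $f(0)-\inf f\le24RA\le\Delta$. On the event above, every query and the output satisfy $\|\nabla f\|_1^2>A^2B^2d/4=\epsilon$. ∎

### A.6 Proof of the Upper Bounds and Corollaries

*Proof of Theorem 2.* Assumption 1 implies
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac L2\|h\|_\infty^2. \tag{12}$$

(a) In each round the server collects $g=\nabla f(x)$. It stops if $\|g\|_1^2\le\epsilon$, and otherwise moves to $x-(\|g\|_1/L)\operatorname{sign}(g)$. By (12), each move decreases $f$ by more than $\epsilon/(2L)$.

(b) The diagonal of $H$ consists of $d$ positive integers with sum at most $2d$. There are $\binom{2d}d\le4^d$ such matrices. Constant maps therefore cover their inverses once $d^q\ge4^d$. The local round needs only the two announced vectors $\bar x$ and $y$.

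Write a local step as $x-\eta v$, with $v=dH^{-1}\nu/\|\nu\|_1$. The definition of $H$ gives $\|v\|_\infty\le1$, and (1) gives $\langle\nu,v\rangle\ge\|\nu\|_1/2$. Since $\|x-\bar x\|_\infty\le\eta I$, Assumption 3 gives
$$\|\nu-\nabla f(x)\|_1\le\delta\eta I\le\sqrt\epsilon/8.$$
So any output is $\epsilon$-stationary. If the method does not stop, then by (12) the step decreases $f$ by at least
$$\eta\big(\tfrac38-\tfrac18\big)\sqrt\epsilon-\tfrac L2\eta^2\ge\frac{\eta\sqrt\epsilon}8=\frac\epsilon{32(L+2\delta I)}.$$
There are thus at most $32(L+2\delta I)\Delta/\epsilon$ steps. Every pair of rounds except the last contains $I$ of them. ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 2, using one client and $I=N$. For the first lower bound, apply Theorem 1 with $R=\lfloor\mathcal T/10^5\rfloor$. For the second, note that a method with $E$ rounds of $N$ queries is a $(0,1)$-method with $EN$ rounds. Theorem 1 then gives $EN\ge R$, so $E\ge\lceil R/N\rceil$. ∎

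*Proof of Corollary 2.* Apply Theorem 1 with $R=2$. A successful method must violate the second condition in (3), so $16CN^4(q+2N)>d/\log d$. This gives the stated bound. ∎
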